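# How Much Can a Multiple-Instance Reformulation Improve Multi-class Margin Bounds?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reformulation of multi-class learning as one-class multiple-instance learning. Suehiro used it to bound the risk of Multi-class SVM through the norm of its weights. The bags used there only restate the SVM, but the same analysis applies to other bags. We determine how much other bags can gain over the best kernel.

Suppose that bags separate a $k$-class task with margin 1 and weights of norm $\Lambda$. For large $\Lambda$ and $3\le k\le\Lambda^{1/2-\varepsilon}$, Multi-class SVM with its best kernel needs norm $\exp(\Theta(k\ln k\ln^2\Lambda))$ in the worst case. For two classes, nothing is gained.

If a fraction $\Lambda^{-2}$ of the examples is random, the gap can be exponential for every fixed $k\ge3$. One-Class MI-SVM then reaches hinge risk $0.01$ with $O(\Lambda^2)$ examples, while Multi-class SVM, with any kernel fixed in advance and any regularization, needs $\exp(\Lambda^{1-o(1)})$ examples to reach $0.99$. The exponent 1 is optimal. Our lower bounds concern norm and hinge risk, not classification error.

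## 1 Introduction

Margin bounds estimate the risk of a classifier through the norm of its weights, so their strength depends on how the learning problem is represented.

Suehiro [20] represents multi-class learning (MCL) as one-class multiple-instance learning (OCMIL). An example $(x,y)$ becomes a bag $B(x,y)$ of vectors, and its margin becomes
$$-\max_{z\in B(x,y)}\langle w,z\rangle .$$
With $m$ examples, vectors in the unit ball and $\|w\|\le\Lambda$, the complexity term of the resulting bound is $\Lambda/\sqrt m$ up to logarithmic factors. For the bags of [20], One-Class MI-SVM is exactly Multi-class SVM. That paper accordingly calls the reformulation redundant, and leaves open how far the technique reaches.

However, the analysis does not require the bags to come from class scores. It is enough that two labels never have positive margin at the same time. In this paper, we ask how much the norm can be reduced by choosing such bags freely, when Multi-class SVM may choose its kernel freely.

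The key idea is that bags can compare labels cyclically, whereas scores must order them. We construct distributions in which a kernel of moderate norm cannot distinguish the examples where a label is correct from those where it is a rival. The score differences then cancel around the cycles.

Our contributions are as follows:

- For separable tasks with large $\Lambda$ and $3\le k\le\Lambda^{1/2-\varepsilon}$, we show that other bags can reduce the norm from $\exp(\Theta(k\ln k\ln^2\Lambda))$ to $\Lambda$, and that no larger reduction is possible (Theorem 8).
- For slightly noisy tasks with fixed $k\ge3$, we show that the worst-case gap in both norm and sample size, measured by hinge risk, is $\exp(\Lambda^{1+o(1)})$ (Theorem 10).
- As a by-product, we determine the best kernel margin for intersections of $n$ halfspaces with margin $1/\Lambda$, for $2\le n\le\Lambda^{1/2-\varepsilon}$, up to a constant in the exponent (Corollary 9).

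## 2 Related works

### 2.1 MIL

MI-SVM is due to Andrews et al. [1], and kernels on bags to Gärtner et al. [11]. Sabato and Tishby [15] proved risk bounds that are logarithmic in the bag size. Suehiro [20] and Suehiro and Takimoto [21] transferred these bounds to other problems by reductions that preserve the loss. Our reformulations only have to preserve the classification task.

### 2.2 MCL and convex reductions

Daniely, Sabato and Shalev-Shwartz [9] compared Multi-class SVM [7] with pairwise classifiers in a fixed feature space. Chornomaz, Moran and Waknine [6] showed that, for finite two-class problems, an exact reduction to convex optimization yields a halfspace representation with at most one more dimension. Lemma 1 is a separation argument of this kind.

Daniely, Linial and Shalev-Shwartz [8] and Kamath, Montasser and Srebro [12] studied lower bounds against all kernels under surrogate losses. From [8] we take the idea of using a little noise to bound the norm of finite-dimensional predictors. Hiding moment-matching distributions along a random direction follows Diakonikolas, Kane and Stewart [10].

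### 2.3 Intersections of halfspaces

Our upper bounds for separable tasks use known polynomials. They come from Newman [14] and Beigel, Reingold and Spielman [2], and from the margin constructions in [13, 3]. The closest lower bounds concern threshold degree [17, 18] and sign-rank [5, 4]. We compare with them in Section 7.

## 3 Settings

Hilbert spaces are real, and feature maps and kernels are measurable. Throughout, $\Lambda\ge2$.

### 3.1 Multi-class learning problem

A *feature map* $\Psi$ sends $\mathcal X\times[k]$ into the unit ball of a Hilbert space. A weight vector $u$ gives scores $s(x,y)=\langle u,\Psi(x,y)\rangle$. The hinge loss is
$$\ell^{\rm MC}(s;x,y)=\max\Big\{0,\ 1-s(x,y)+\max_{y'\ne y}s(x,y')\Big\},$$
and $R^{\rm MC}_{\mathcal D}(s)$ is its mean under a distribution $\mathcal D$. The zero function has risk 1.

**OP 1: Multi-class SVM**
$$\min_u\ \tfrac12\|u\|^2+C\sum_{i=1}^m\ell^{\rm MC}(s;x_i,y_i).$$

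The model of [20] is the case $\Psi(x,y)=e_y\otimes\Phi(x)$. Conversely, $\Phi(x)=k^{-1/2}\bigoplus_y\Psi(x,y)$ simulates any $\Psi$ at the cost of a factor $k$ in the norm. This factor does not affect our theorems.

Let $\mathcal K$ be the kernel of $\Psi$. By the representer theorem, for every $C$ the solution on a sample $S$ lies in
$$V_{\mathcal K}(S)=\operatorname{span}\{\mathcal K((x_i,y),\cdot):i\in[m],\ y\in[k]\}.$$

### 3.2 One-class multiple-instance learning problem

A *bag* is a nonempty finite subset of the unit ball of a Hilbert space. Put $h_w(B)=\max_{z\in B}\langle w,z\rangle$. A family of bags $B(x,y)$ is *sound* if, for every $x$ and $w$, at most one label has $h_w(B(x,y))<0$.

We predict a label minimizing $h_w(B(x,y))$. For sound bags, the loss
$$\ell^{\rm MI}(w;x,y)=\max\{0,\ 1+h_w(B(x,y))\}$$
dominates the classification error. We write $R^{\rm MI}_{\mathcal D}(w)$ for its mean.

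**OP 2: One-Class MI-SVM**
$$\min_w\ \tfrac12\|w\|^2+C\sum_{i=1}^m\ell^{\rm MI}(w;x_i,y_i).$$

The loss is convex and 1-Lipschitz in $w$. By [16, Corollary 13.9], for a value of $C$ depending only on $\Lambda$ and $m$, the solution $\hat w$ satisfies
$$\mathbb E\,R^{\rm MI}_{\mathcal D}(\hat w)\le\inf_{\|w\|\le\Lambda}R^{\rm MI}_{\mathcal D}(w)+\Lambda\sqrt{8/m}.\tag{1}$$
The same holds for OP 1 with the last term doubled.

### 3.3 The two norms

A *task* is a set of partial maps $c:\mathcal X\to[k]$, called targets.

- Its *score norm* is the infimum of the $W$ for which some $\Psi$ admits, for each target $c$, a vector $u_c$ of norm at most $W$ with zero loss $\ell^{\rm MC}$ on all examples $(x,c(x))$.
- It has a *reformulation of norm $\Lambda$* if some sound bags admit, for each $c$, a vector $w_c$ of norm at most $\Lambda$ with zero loss $\ell^{\rm MI}$ on all these examples.

Up to scaling, the bags of [20] are $\{(\Psi(x,y')-\Psi(x,y))/2:y'\ne y\}$. They turn scores of norm $W$ into a reformulation of norm $2W$. We study the converse through
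$$\Gamma(k,\Lambda)=\sup\{\text{score norm of a $k$-class task with a reformulation of norm }\Lambda\}.$$
This is nondecreasing in $k$, since an unused label can be given the bag $\{0\}$.

**Lemma 1.** For sound bags and each $x$, there are vectors $z_{yy'}=-z_{y'y}$ in the unit ball such that, for all $w$, all $t>0$ and all $y'\ne y$,
$$h_w(B(x,y))\le-t\quad\Longrightarrow\quad\langle w,z_{yy'}\rangle\ge t.$$

*Proof.* The open convex cones $U_y=\{w:h_w(B(x,y))<0\}$ are disjoint. If $U_y$ and $U_{y'}$ are both nonempty, choose a unit vector $z_{yy'}$ that is positive on $U_y$ and negative on $U_{y'}$. If only $U_y$ is nonempty, normalize an element of $-B(x,y)$. If both are empty, take zero. When $h_w(B(x,y))\le-t$, the open ball of radius $t$ around $w$ lies in $U_y$, which gives the claim. ∎

Taking $\Psi(x,1)=z_{12}$ and $\Psi(x,2)=z_{21}$ gives $\Gamma(2,\Lambda)\le\Lambda/2$. Thus bags gain nothing on separable two-class tasks.

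## 4 Balanced triples

In this section, we introduce the tool behind all our lower bounds.

### 4.1 Problem setting

A *rule* is a partial map $g:\{\pm1\}^d\to[k]$. Given a dimension $N$, it defines the following task. An instance is a tuple $x=(x_1,\dots,x_d)$ of vectors in the unit ball of $\mathbb R^N$. For $w\in\{\pm\Lambda/\sqrt N\}^N$, put
$$f=f(w,x)=(\langle w,x_1\rangle,\dots,\langle w,x_d\rangle).$$
The target $c_w(x)=g(\operatorname{sgn}f)$ is defined when all $|f_j|\ge1$ and $g$ is defined at $\operatorname{sgn}f$.

We call $g$ *conjunctive* if each set $g^{-1}(y)$ is obtained by prescribing signs $\epsilon_{yj}$ on a nonempty set $I_y$ of coordinates. In that case, put
$$B(x,y)=\{-\epsilon_{yj}x_j:j\in I_y\}.\tag{2}$$
Any two labels prescribe opposite signs somewhere, so these bags are sound. They give a reformulation of norm $\Lambda$.

**Definition 2.** Let $\lambda\ge1$. A random triple $(F,Y,Y')\in\mathbb R^d\times[k]^2$ is *$(\lambda,\delta)$-balanced* for $g$ if:

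- (a) almost surely, all $|F_j|\ge1$ and $g(\operatorname{sgn}F)=Y\ne Y'$;
- (b) $\Pr[\|F\|_\infty\le\lambda]\ge\lambda^{-d}$;
- (c) for every label $l$ and all $\|\theta\|\le1/\lambda$, we have $|\Delta_l(\theta)|\le\delta$, where
$$\Delta_l(\theta)=\mathbb E\big[e^{\mathrm i\langle\theta,F\rangle}(1_{Y=l}-1_{Y'=l})\big].$$

Here $Y$ is the correct label and $Y'$ is a rival. Condition (c) says that the two roles look alike at low frequencies.

### 4.2 Lower bound on the risk

Let $\gamma$ be the law of $d$ independent $\mathcal N(0,I/(4N))$ vectors, restricted to the instance space $\mathcal X$ without normalization.

**Lemma 3.** Suppose that $g$ has a $(\lambda,\delta)$-balanced triple and that $N=\lfloor\Lambda/(4\lambda)\rfloor\ge2$. Then there are distributions $\mathcal D_w$, labeled by $c_w$, whose instance marginals have density at most $\Lambda^{2d}$ with respect to $\gamma$ and which have the following property.

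Let $s_w(x,y)=\langle u_w,\Psi(x,y)\rangle$. If $\|u_w\|\le W$ and $\int|s_w(x,y)|\,d\gamma(x)\le L$ for all $w$ and $y$, then for uniformly random $w$,
$$\mathbb E_w\,R^{\rm MC}_{\mathcal D_w}(s_w)\ge1-k\Lambda^{2d}\big(\delta L+We^{-N/4}\big).$$

*Proof.* **The distributions.** Put $\tau(f)=\prod_j\max\{0,1-|f_j|\}$ and
$$\rho_{yy'}(f)=\mathbb E\big[\tau(f-2F)\,1_{Y=y,\,Y'=y'}\big],\qquad\rho=\sum_{y,y'}\rho_{yy'}.$$
Then $\rho$ is a probability density on $\mathbb R^d$, and $\rho\le1$. Let $Z=\int\rho(f(w,x))\,d\gamma(x)$, which does not depend on $w$ by rotation invariance. Draw $(x,y,y')$ with density $\rho_{yy'}(f(w,x))/Z$, and let $\mathcal D_w$ be the law of $(x,y)$. By (a), $y=c_w(x)\ne y'$ almost surely.

We next bound $Z$. By (b), $\rho$ gives mass at least $\lambda^{-d}$ to $[-3\lambda,3\lambda]^d$. Under the unrestricted Gaussian law, the $f_j$ are independent with variance $\Lambda^2/(4N)$. Since $N\ge2$ and $\Lambda\ge4\lambda N$, each has density at least $1/(2\Lambda)$ on $[-3\lambda,3\lambda]$.

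Given such a value of $f_j$, the component of $x_j$ along $w$ has squared norm below $1/4$. By Markov's inequality, the orthogonal component has squared norm at most $3/4$ with probability at least $2/3$, independently over $j$. Hence
$$Z\ge(3\lambda\Lambda)^{-d}\ge\Lambda^{-2d},$$
which proves the density bound.

**The risk.** Put $\xi_l=\sum_y(\rho_{ly}-\rho_{yl})$. Since $\ell^{\rm MC}(s;x,y)\ge1-s(x,y)+s(x,y')$,
$$\mathbb E_w\,R^{\rm MC}_{\mathcal D_w}(s_w)\ge1-\frac1Z\sum_l\mathbb E_w\int\xi_l(f(w,x))\,s_w(x,l)\,d\gamma(x).$$
The Fourier transform of $\xi_l$ is $\Delta_l(2\theta)\hat\tau(\theta)$. Moreover, $\hat\tau\ge0$ and $(2\pi)^{-d}\int\hat\tau=\tau(0)=1$. By Fourier inversion, the $l$-th summand is therefore a weighted average over $\theta$ of $\Delta_l(2\theta)Q_l(\theta)$, where
$$Q_l(\theta)=\mathbb E_w\int e^{-\mathrm i\langle\theta,f(w,x)\rangle}s_w(x,l)\,d\gamma(x).$$

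If $\|\theta\|\le1/(2\lambda)$, this product has modulus at most $\delta L$.

For larger $\theta$, we use $|\Delta_l|\le1$ and bound $Q_l$. Apply Cauchy–Schwarz and extend the integral to the unrestricted Gaussian law. With $w'$ an independent copy of $w$,
$$|Q_l(\theta)|^2\le\mathbb E_x\big\|\mathbb E_w\,u_we^{-\mathrm i\langle\theta,f(w,x)\rangle}\big\|^2=\mathbb E_{w,w'}\Big[\langle u_w,u_{w'}\rangle\,e^{-\|\theta\|^2\|w-w'\|^2/(8N)}\Big].$$
If $w$ and $w'$ differ in $H$ coordinates, then $\|w-w'\|^2=4\Lambda^2H/N$, so the exponential is at most $e^{-2H}$. Hence
$$|Q_l(\theta)|^2\le W^2\Big(\frac{1+e^{-2}}2\Big)^N\le W^2e^{-N/2}.$$
Summing over $l$ proves the lemma. ∎

### 4.3 Moving a measure across the margin

For signed measures with finite moments, write $\mu\equiv\nu$ if they give every polynomial the same integral. This relation is preserved by sums and tensor products. If $\xi\equiv0$, Taylor's formula gives, for every integer $D\ge1$,
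$$|\hat\xi(\theta)|\le\frac1{D!}\int(\|f\|/\lambda)^D\,d|\xi|(f)\qquad\text{for }\|\theta\|\le1/\lambda.\tag{3}$$

Fix $\sigma>0$, let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and put $K=e^{\pi^2/(2\sigma^2)}$. For a bounded real function $\omega$, let $[\omega]^\pm$ be the image of $\omega(t)\varphi_\sigma(t)\,dt$ under $t\mapsto\pm\cosh t$. Thus $[\omega]^+$ lives on $[1,\infty)$ and $[\omega]^-$ lives on $(-\infty,-1]$.

The next lemma is a variant of Stieltjes' observation [19] that the log-normal law is not determined by its moments.

**Lemma 4.** Let $\omega$ be analytic and bounded on the strip $0\le\operatorname{Im}\zeta\le\pi$, and real on $\mathbb R$. Then
$$[\omega]^\pm\equiv K[\omega^*]^\mp,\qquad\text{where }\ \omega^*(t)=\operatorname{Re}\big(\omega(t+\mathrm i\pi)\,e^{-\mathrm i\pi t/\sigma^2}\big).$$

*Proof.* For a real polynomial $p$, shift the contour of $\int p(\pm\cosh t)\,\omega(t)\varphi_\sigma(t)\,dt$ to $\mathbb R+\mathrm i\pi$. The Gaussian decay justifies the shift. Now use
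$$\cosh(t+\mathrm i\pi)=-\cosh t,\qquad\varphi_\sigma(t+\mathrm i\pi)=Ke^{-\mathrm i\pi t/\sigma^2}\varphi_\sigma(t),$$
and take real parts. ∎

## 5 Gap between OCMIL and MCL on separable tasks

We first construct balanced triples for two conjunctive rules. We then apply Lemma 3 and prove a matching upper bound.

### 5.1 Specialized setting for three classes

Index three coordinates as $f_{12},f_{13},f_{23}$, and put $f_{y'y}=-f_{yy'}$. The *Condorcet rule* outputs $y$ if $f_{yy'}>0$ for both $y'\ne y$. It is conjunctive, with bags of size two.

**Lemma 5.** There is $c>0$ such that, for all large $\lambda$, the Condorcet rule has a $(\lambda,e^{-c\ln^2\lambda})$-balanced triple.

*Proof.* Take $\sigma=5$, so that $K<9/7$. For $1\le b\le8$, define
$$\nu_{\pm b}=\Big[\tfrac{8+b}{16}+\tfrac{8-b}{16}K\cos(\pi t/25)\Big]^\pm.$$
The function in brackets takes values in $[0,K]$. Lemma 4 with $\omega=1$ gives, for either sign of $b$,
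$$\nu_b\equiv\tfrac{8+b}{16}[1]^++\tfrac{8-b}{16}[1]^-.$$
So $\nu_b$ is a probability measure, supported on numbers with the sign of $b$, and all its moments are affine in $b$.

Choose a uniformly random ordering $(Y,Y',Y'')$ of the labels. Define an antisymmetric matrix $(b_{yy'})$ by
$$(b_{YY'},b_{YY''},b_{Y'Y''})=\begin{cases}(1,1,7)&\text{with probability }6/7,\\(8,1,-7)&\text{with probability }1/7.\end{cases}$$
Then draw $F_{yy'}\sim\nu_{b_{yy'}}$ independently for $y<y'$. Condition (a) holds, and (b) holds for large $\lambda$.

We claim that $F$ has the same moments given $Y=l$ as given $Y'=l$. By symmetry, take $l=1$. Given the matrix, each moment is multi-affine in $(p,q,r)=(b_{12},b_{13},b_{23})$. This vector is drawn as in the table below, and then the swap $(p,q,r)\mapsto(q,p,-r)$ is applied with probability $1/2$.

| condition | probability $6/7$ | probability $1/7$ |
|---|---|---|
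| $Y=1$ | $(1,1,7)$ | $(8,1,-7)$ |
| $Y'=1$ | $(-1,7,1)$ | $(-8,-7,1)$ |

The functions $p-q$, $r$, $r(p+q)$ and $pqr$ change sign under the swap, so they have mean zero. The functions $1$, $p+q$, $pq$ and $r(p-q)$ are invariant, and their means are $1,3,2,-7$ in both rows. These eight functions span all multi-affine functions, which proves the claim.

Both conditioning events have probability $1/3$, so (3) applies. With $t\sim\mathcal N(0,25)$ and $\|\theta\|\le1/\lambda$,
$$|\Delta_l(\theta)|\le\lambda^{-D}\,\mathbb E\|F\|^D\le\lambda^{-D}3^{D+1}K\,\mathbb Ee^{D|t|}\le8\,(3/\lambda)^De^{25D^2/2}.$$
For $D=\lfloor(\ln\lambda)/25\rfloor$, this is at most $8(3/\sqrt\lambda)^D$, which gives (c). ∎

### 5.2 Specialized setting for many classes

The next lemma makes a bag with a positive instance look like a bag with none. It is the source of the factor $k\ln k$.

**Lemma 6.** Fix $\varepsilon\in(0,1)$. There is $c>0$ such that the following holds for all large $\lambda$ and all $16\le n\le\lambda^{1-\varepsilon}$. There are probability measures $\mu_-,\mu_+$ on $\{f\in\mathbb R^n:\min_j|f_j|\ge1\}$ such that:

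1. under $\mu_-$ all coordinates are negative, and under $\mu_+$ some coordinate is positive;
2. each gives mass at least $\lambda^{-n}$ to $[-\lambda,\lambda]^n$;
3. $|\hat\mu_+(\theta)-\hat\mu_-(\theta)|\le\delta:=\exp(-c\,n\ln n\ln^2\lambda)$ for $\|\theta\|\le1/\lambda$.

*Proof.* **Three weights.** Take $\sigma^2=2\pi^2/\ln n$, so that $K=n^{1/4}$. Put
$$D=\lceil n\ln n\ln^2\lambda\rceil,\quad A=\frac{D\lambda}{2e^2},\quad b=\frac12-\frac\varepsilon8,\quad\kappa=\frac{2DA^{-b}}{b\cos(b\pi)},$$
and define
$$\omega_0(t)=e^{-\kappa\cosh(bt)},\quad\omega_1(t)=\Big(1+\frac{\cosh(t/2)}{\sqrt A}\Big)^{-2D},\quad\omega_2(t)=\Big(1+\frac{\sinh^2(t/2)}A\Big)^{-D}.$$
On the strip of Lemma 4, both $\cosh(b\zeta)$ and $\cosh(\zeta/2)$ have nonnegative real part. Hence that lemma applies to $\omega_0$ and $\omega_1$. For real $t$,
$$\omega_0(t)\le|\omega_0(t+\mathrm i\pi)|\le\omega_1(t)\le|\omega_1(t+\mathrm i\pi)|=\omega_2(t)\le1.\tag{4}$$
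The equality uses $\cosh((t+\mathrm i\pi)/2)=\mathrm i\sinh(t/2)$. For the second inequality, use $\ln(1+v)\le v^{2b}/(2b)$ and $\cosh^{2b}(t/2)\le2\cosh(bt)$ to get
$$-\ln\omega_1(t)\le\frac{2D}bA^{-b}\cosh(bt)=-\ln|\omega_0(t+\mathrm i\pi)|.$$
The other inequalities are immediate.

Since $n\le\lambda^{1-\varepsilon}$, we have $\kappa=O_\varepsilon(D^{1-b}\lambda^{-b})\le\lambda^{-\varepsilon/5}$ for large $\lambda$. Put $t_0=(\varepsilon/5)\ln\lambda$. For large $\lambda$,
$$\omega_0(t)\ge\tfrac12\quad\text{and}\quad\cosh t\le\lambda\qquad\text{whenever }|t|\le t_0.\tag{5}$$
The remaining Gaussian mass satisfies
$$q:=\int_{|t|>t_0}\varphi_\sigma\le2\exp\Big(-\frac{t_0^2\ln n}{4\pi^2}\Big)\le\frac1{16}.$$

**The measures.** Let $\alpha=[\omega_2]^-$, $\beta=[\omega_1]^+$ and $\alpha_0=[\omega_0]^-$. By (4) and Lemma 4, the measures
$$\alpha'=[\omega_2+\omega_1^*]^-,\qquad\beta'=[\omega_1+\omega_0^*]^+$$
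are nonnegative and satisfy
$$\alpha'\equiv\alpha+\beta/K,\qquad\beta'\equiv\beta+\alpha_0/K.$$

Expand $(\alpha+\beta/K)^{\otimes n}$ and delete the term $\alpha^{\otimes n}$. In each of the $n$ terms with exactly one factor $\beta$, replace that factor by $\beta'$. Call the result $M_+$. It is nonnegative and lives on vectors with a positive coordinate. By construction,
$$M_+\equiv\alpha'^{\otimes n}+\chi\,\alpha^{\otimes n},\qquad\chi(f)=\frac1{\sqrt n}\sum_{j=1}^n\frac{d\alpha_0}{d\alpha}(f_j)-1.$$
Split $\chi=\chi_+-\chi_-$ into positive and negative parts, and put
$$M_-=\alpha'^{\otimes n}+\chi_+\alpha^{\otimes n},\qquad E=\chi_-\alpha^{\otimes n}.$$
Then $M_-$ is nonnegative and lives on the negative orthant, and $M_--M_+-E\equiv0$.

**The errors.** Write $|f_j|=\cosh t_j$. If at least $n/2$ indices have $|t_j|\le t_0$, then (5) gives $\chi\ge\sqrt n/4-1\ge0$. Since $\chi_-\le1$, the mass of $E$ is at most $2^nq^{n/2}$.

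Comparing densities on each orthant gives
$$M_-+M_++E\le3^n\big([\omega_2]^++[\omega_2]^-\big)^{\otimes n}.\tag{6}$$
Since $n\le2A$, we also have
$$\|f\|\le n+2\sum_j\sinh^2(t_j/2)\le2A\prod_j\Big(1+\frac{\sinh^2(t_j/2)}A\Big).$$
Consequently,
$$\frac{(\|f\|/\lambda)^D}{D!}\prod_j\omega_2(t_j)\le\Big(\frac{2eA}{D\lambda}\Big)^D=e^{-D}.$$
By (3) and (6), for $\|\theta\|\le1/\lambda$,
$$|\hat M_+(\theta)-\hat M_-(\theta)|\le\delta_0:=2^nq^{n/2}+6^ne^{-D}.\tag{7}$$

**Normalization.** Let $\mu_\pm$ be $M_\pm$ divided by its mass. Property 1 is clear.

By (6), both masses are at most $6^n$. The mass of $\alpha'$ is at least that of $\alpha$, which is at least $(1-q)/2$. At most $2q$ of it lies outside $[-\lambda,\lambda]$. So $M_-$ gives mass at least $4^{-n}$ to $[-\lambda,\lambda]^n$. Likewise, $M_+\ge(\beta/K)^{\otimes n}$ gives this cube mass at least $(4K)^{-n}$. Property 2 follows because $24K\le\lambda$ for large $\lambda$.

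By (7) at $\theta=0$, the two masses differ by at most $\delta_0$. Hence $|\hat\mu_+(\theta)-\hat\mu_-(\theta)|\le2\cdot4^n\delta_0$ for $\|\theta\|\le1/\lambda$. The bound on $q$ and the choice of $D$ now give property 3. ∎

We now arrange three such bags in a cycle. Take blocks $f^r\in\mathbb R^n$ for $r\in\mathbb Z_3$. The *cyclic rule* outputs $(r,j)$ if $j$ is the first positive coordinate of $f^r$ and all coordinates of $f^{r-1}$ are negative. These $3n$ conditions are mutually exclusive. The rule is conjunctive, with bags of size at most $2n$.

**Lemma 7.** Under the assumptions of Lemma 6, the cyclic rule has a $(\lambda,\delta)$-balanced triple.

*Proof.* Choose $r$ uniformly. Independently draw $F^r,F^{r+1}\sim\mu_+$ and $F^{r-1}\sim\mu_-$. Let $\iota$ denote the index of the first positive coordinate, and put
$$Y=(r,\iota(F^r)),\qquad Y'=(r+1,\iota(F^{r+1})).$$
Conditions (a) and (b) follow from Lemma 6.

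Let $\psi_j$ be the Fourier transform of $\mu_+$ restricted to $\{\iota=j\}$. Then
$$\Delta_{(r,j)}(\theta)=\tfrac13\psi_j(\theta^r)\big[\hat\mu_+(\theta^{r+1})\hat\mu_-(\theta^{r-1})-\hat\mu_-(\theta^{r+1})\hat\mu_+(\theta^{r-1})\big].$$
For $\|\theta\|\le1/\lambda$, its modulus is at most $2\delta/3$. ∎

### 5.3 Norm needed by Multi-class SVM

**Theorem 8** (Separable tasks). Fix $\varepsilon\in(0,1/2)$. For all sufficiently large $\Lambda$ and all $3\le k\le\Lambda^{1/2-\varepsilon}$,
$$\ln\Gamma(k,\Lambda)=\Theta(k\ln k\ln^2\Lambda),$$
with constants depending only on $\varepsilon$. Moreover, for all $k\ge2$ and $\Lambda\ge2$,
$$\ln\Gamma(k,\Lambda)=O\big(\min\{k\ln^2\Lambda,\ \sqrt\Lambda\}\cdot\ln k\big).$$

*Proof.* **Lower bound.** Put $\lambda=\sqrt\Lambda$ and $N=\lfloor\sqrt\Lambda/4\rfloor$. For $k<48$, use Lemma 5. Otherwise, use Lemma 7 with $n=\lfloor k/3\rfloor\le\lambda^{1-2\varepsilon}$. In both cases we obtain a conjunctive rule with at most $k$ labels and $d\le k$, and a balanced triple with
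$$\delta\le\exp(-\Omega_\varepsilon(k\ln k\ln^2\Lambda)).$$
By (2), its task has a reformulation of norm $\Lambda$.

Suppose that some $\Psi$ gives zero loss for every target with norm at most $W$. Lemma 3 with $L=W$ yields
$$W\ge\frac1{k\Lambda^{2k}(\delta+e^{-N/4})}.$$
For large $\Lambda$, we have $N\ge k\ln k\ln^2\Lambda$, and the factor $k\Lambda^{2k}=e^{O(k\ln\Lambda)}$ is negligible. This proves the lower bound.

**Upper bound.** Let $n=k-1$. The *weight* of a polynomial $p=\sum_a p_at^a$ in $n$ variables is $W=\sum_a|p_a|$. With the vectors of Lemma 1, consider the scores
$$s(x,y)=p\big((\langle w,z_{yy'}\rangle/\Lambda)_{y'\ne y}\big).\tag{8}$$
For $\|w\|\le\Lambda$, they are realized with $\|u\|\le W$ by
$$\Psi(x,y)=\bigoplus_a\sqrt{|p_a|/W}\bigotimes_{y'\ne y}z_{yy'}^{\otimes a_{y'}},\qquad u=\bigoplus_a\operatorname{sgn}(p_a)\sqrt{W|p_a|}\,(w/\Lambda)^{\otimes|a|}.$$
By Lemma 1, it therefore suffices to find $p$ of small weight such that, on $[-1,1]^n$,
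$$p\ge1\ \text{ if all }t_j\ge1/\Lambda,\qquad p\le0\ \text{ if some }t_j\le-1/\Lambda.\tag{9}$$

Following [14, 2, 13], put $J=\lceil\log_2\Lambda\rceil$, $r=\lceil\log_9(2n)\rceil$ and
$$P(t)=\prod_{i=0}^J(t+2^{-i})^{2r}.$$
For $t\in[1/\Lambda,1]$, every ratio $|t-2^{-i}|/(t+2^{-i})$ is at most 1, and one of them is at most $1/3$. Thus $0\le P(-t)\le P(t)/(2n)$. Also $P(t)\ge\Lambda^{-2r(J+1)}$ there. Hence
$$p=2\Lambda^{2r(J+1)n}\Big(\prod_jP(t_j)-\sum_iP(-t_i)\prod_{j\ne i}P(t_j)\Big)$$
satisfies (9). Weight is submultiplicative, so $p$ has weight $\exp(O(k\ln k\ln^2\Lambda))$.

Alternatively, let $T_D$ be the Chebyshev polynomial, and take $p=n+1-\sum_jT_D(1-t_j)^2$. Since $T_D(1+1/\Lambda)\ge\frac12(1+\sqrt{2/\Lambda})^D$, this satisfies (9) for some $D=O(\sqrt\Lambda\ln k)$. Its weight is $e^{O(D)}$. ∎

By monotonicity in $k$, the theorem also gives $\ln\Gamma(k,\Lambda)=\Lambda^{1/2+o(1)}$ whenever $\sqrt\Lambda\le k\le\exp(\Lambda^{o(1)})$.

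### 5.4 Kernels for two-class MIL

Consider vectors $\|w\|\le\Lambda$ and bags $B$ of size at most $n$. Let $\Gamma_{\rm bag}(n,\Lambda)$ be the infimum of the $W$ for which, in every dimension, there are vectors $\|u_w\|\le W$ and $\|\Phi(B)\|\le1$ with
$$\operatorname{sgn}(h_w(B))\,\langle u_w,\Phi(B)\rangle\ge1\qquad\text{whenever }|h_w(B)|\ge1.$$
Reading $B$ as the hypothesis and $w/\Lambda$ as the instance, this is also the inverse of the best kernel margin for intersections of $n$ halfspaces with margin $1/\Lambda$.

**Corollary 9.** For fixed $\varepsilon\in(0,1/2)$, large $\Lambda$ and $2\le n\le\Lambda^{1/2-\varepsilon}$,
$$\ln\Gamma_{\rm bag}(n,\Lambda)=\Theta(n\ln n\ln^2\Lambda).$$

*Proof.* For the upper bound, list a bag as $x_1,\dots,x_n$, with repetitions if needed. Apply the tensor construction to $1-2p\big((-\langle w,x_j\rangle/\Lambda)_j\big)$, with the first polynomial $p$ above.

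For the lower bound with $n\ge16$, use the rule that reports whether some coordinate is positive. Choose $Y\in\{+,-\}$ uniformly, let $Y'=-Y$, and draw $F\sim\mu_Y$. By Lemma 6 this triple is balanced. Apply Lemma 3 with $\lambda=\sqrt\Lambda$ and $\Psi(x,\pm)=\pm\Phi(\{x_1,\dots,x_n\})$.

For $n<16$, the map $\Psi(x,y)=-\Phi(B(x,y))$ separates the Condorcet task. Its lower bound from Theorem 8 therefore applies. ∎

## 6 Gap between OCMIL and MCL on noisy tasks

### 6.1 Specialized setting

The scores built from $P$ can be very large, so a few mislabeled examples can make their hinge risk large. Lemma 3 shows that scores cannot avoid this unless their norm is nearly exponential.

We use the Condorcet rule with $\lambda=\exp(C_0\sqrt{\ln\Lambda})$. Choose the constant $C_0$ so that Lemma 5 gives $\delta\le\Lambda^{-9}$. Then $N=\lfloor\Lambda/(4\lambda)\rfloor=\Lambda^{1-o(1)}$.

Let $\mathcal U$ draw $x$ from $\gamma/\gamma(\mathcal X)$ and an independent uniform label from $\{1,2,3\}$. With $\mathcal D_w$ from Lemma 3, put
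$$\tilde{\mathcal D}_w=(1-\Lambda^{-2})\,\mathcal D_w+\Lambda^{-2}\,\mathcal U.$$
Since $\gamma(\mathcal X)\ge Z\ge\Lambda^{-6}$, the instance marginal still has density at most $\Lambda^6$ with respect to $\gamma$. We use the bags (2), and the bag $\{0\}$ for any label beyond the first three.

### 6.2 Sample size needed by Multi-class SVM

**Theorem 10** (Noisy tasks). Fix $k\ge3$, let $\Lambda$ be large, and put $W_0=e^{N/8}=\exp(\Lambda^{1-o(1)})$.

1. For every $w$, One-Class MI-SVM on $\tilde{\mathcal D}_w$, tuned as in (1), has expected hinge risk and expected classification error at most $2/\Lambda+\Lambda\sqrt{8/m}$.
2. For every $\Psi$, there is $w$ such that all scores with $\|u\|\le W_0$ have hinge risk above $0.99$ on $\tilde{\mathcal D}_w$.
3. For every kernel $\mathcal K$ and every $m\le W_0$, there is $w$ such that, with probability $1-O(1/\Lambda)$ over $S\sim\tilde{\mathcal D}_w^m$, every function in $V_{\mathcal K}(S)$ has hinge risk above $0.99$.
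4. Conversely, any sound bags admit a feature map for which every $\|w\|\le\Lambda$ has scores $s$ with $\|u\|\le e^{O(\Lambda)}$ and $\ell^{\rm MC}(s;x,y)\le6\,\ell^{\rm MI}(w;x,y)$ for all $(x,y)$.

The implied constants may depend on $k$.

*Proof.* **Part 1.** The vector $w$ has zero loss on $\mathcal D_w$, and loss at most $1+\Lambda$ everywhere. Apply (1).

**Part 2.** Given scores $s$, keep only the first three labels and put $\bar s(x,y)=s(x,y)-s(x,1)$. This does not increase the loss on these labels. For a uniform label in $\{1,2,3\}$, the mean loss is at least one third of the range of the three scores. Therefore $R^{\rm MC}_{\tilde{\mathcal D}_w}(s)\le0.99$ implies, for large $\Lambda$,
$$\int|\bar s(x,y)|\,d\gamma(x)\le3\Lambda^2\quad(y\le3),\qquad R^{\rm MC}_{\mathcal D_w}(\bar s)\le0.992.\tag{10}$$

Suppose that every $w$ had such scores with norm at most $W_0$. The functions $\bar s$ have norm at most $2W_0$ for the feature map $(\Psi(x,y)-\Psi(x,1))/2$. Lemma 3 would then give
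$$0.992\ge1-3\Lambda^6\big(3\Lambda^{-7}+2e^{-N/8}\big),$$
which is false for large $\Lambda$.

**Part 3.** We first enclose $V_{\mathcal K}(S)$ in a space that does not depend on $w$. Draw $w$ uniformly. Generate the instances of $S$ by rejection sampling from an independent sequence of unrestricted Gaussian tuples. By the density bound, this can be done with acceptance probability $\Lambda^{-6}$. By Markov's inequality, the first $M=\lceil\Lambda^7m\rceil$ proposals contain all instances of $S$ with probability at least $1-1/\Lambda$.

Fix these $M$ proposals. Let $V$ be the span of the kernel functions of those that lie in $\mathcal X$, so that $\dim V\le J:=kM$. Call $w$ *good* if some $s\in V$ has risk at most $0.99$ on $\tilde{\mathcal D}_w$. We show that only a fraction $O(1/\Lambda)$ of all $w$ is good.

Consider the space of integrable functions $\bar s$ with $s\in V$, modulo null functions, under the norm $\sum_{y\le3}\int|\bar s(x,y)|\,d\gamma(x)$. By Auerbach's lemma, it has a basis $(b_i)$ of unit vectors whose coordinate functionals have norm 1. Put
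$$H=\Lambda^7J,\qquad G=\Big\{x:\sum_{i,y}|b_i(x,y)|\le H\Big\},\qquad\Psi(x,y)=\frac{1_G(x)}H\big(b_i(x,y)\big)_i.$$
Then $\|\Psi\|\le1$. Moreover $\gamma(\mathcal X\setminus G)\le J/H$, so every $\mathcal D_w$ gives $\mathcal X\setminus G$ probability at most $1/\Lambda$.

For a good $w$, choose a witness $s$. By (10), the coordinates of $\bar s$ are at most $6\Lambda^2$ in absolute value. Thus $1_G\bar s=\langle u_w,\Psi\rangle$ almost everywhere, with
$$\|u_w\|\le6\Lambda^2H\sqrt J\le\Lambda^{O(1)}e^{3N/16}.$$
The risk of $1_G\bar s$ on $\mathcal D_w$ is at most $0.992+1/\Lambda\le0.995$. For all other $w$, take $u_w=0$, which has risk 1. Lemma 3 gives
$$0.005\,\Pr_w[w\text{ is good}]\le3\Lambda^6\big(3\Lambda^{-7}+\Lambda^{O(1)}e^{-N/16}\big)=O(1/\Lambda).$$

Hence, over the choice of $w$ and $S$, the space $V_{\mathcal K}(S)$ contains a function of risk at most $0.99$ with probability $O(1/\Lambda)$. Some fixed $w$ satisfies the same bound.

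**Part 4.** Jackson's theorem approximates an $L$-Lipschitz function on $[-1,1]$ within $O(L/D)$ by a polynomial of degree $D$. It therefore gives a polynomial $\phi:[-1,1]\to[0,1]$ of degree $O(k\Lambda)$ with
$$\phi\ge1-\tfrac1{4k}\ \text{ on }\big[\tfrac1{2\Lambda},1\big],\qquad\phi\le\tfrac1{4k}\ \text{ on }\big[-1,-\tfrac1{2\Lambda}\big].$$
Its Chebyshev coefficients are at most 2 in absolute value, so its weight is $e^{O(k\Lambda)}$. Use (8) with $p=2\prod_j\phi(t_j)$.

If $\ell^{\rm MI}(w;x,y)\le1/2$, Lemma 1 gives $s(x,y)\ge3/2$ and $s(x,y')\le1/2$ for all $y'\ne y$. Then $\ell^{\rm MC}=0$. Otherwise, $\ell^{\rm MC}\le3\le6\,\ell^{\rm MI}$. ∎

By part 4 and (1), some kernel lets Multi-class SVM reach expected hinge risk $0.01$ on every $\tilde{\mathcal D}_w$ with $e^{O(\Lambda)}$ examples. Thus the exponent 1 in parts 2 and 3 is optimal.

## 7 Comparison with the existing bounds

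**MCL.** Theorem 2 of [20] has complexity term $W/\sqrt m$, up to logarithmic factors, for scores of norm $W$. On the tasks of Theorem 8, its empirical term can vanish for all samples only if $W\ge\exp(\Omega(k\ln k\ln^2\Lambda))$, whatever the kernel. The bags (2) have size at most $k-1$, and the same OCMIL analysis applies to them with numerator $\Lambda$. The improved bound belongs to a different classifier, which is still obtained by convex optimization.

**Intersections of halfspaces.** Upper bounds of the form $\exp(\tilde O(n\ln^2\Lambda))$ appear in [13, 3]. For two halfspaces, Bun, Mande and Thaler [5] proved a quasi-polynomial sign-rank bound. Bun and Juvekar [4] proved a bound exponential in the dimension, using exponentially large integer weights. Sherstov's composition theorem [18] gives threshold-degree bounds that grow linearly in $n$.

Corollary 9 matches the upper bound in $n$ and $\Lambda$ together. We know of no earlier lower bound with the factor $\ln n$. It arises because the $n$ singleton terms in Lemma 6 can absorb a loss of $K^2=\sqrt n$. This permits a Gaussian of variance only $O(1/\ln n)$.

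## 8 Discussion

### 8.1 Other convex losses

On separable tasks, other convex Lipschitz losses cannot improve on bags by more than a factor 2. Let $\ell(w;x,y)$ be convex and 1-Lipschitz in $w$. Suppose that, for each $x$ and $w$, it is below 1 for at most one label, and that each target has a zero-loss vector of norm at most $\Lambda$.

If labels $y$ and $y'$ both occur at $x$, separate their sets $\{\ell<1\}$ by a functional $\langle w,z\rangle-b$ with $\|z\|=1$. As in Lemma 1, it has margin 1 on the targets with these labels, and so $|b|\le\Lambda$. If one of the labels does not occur, take $z=0$ and the appropriate $b=\pm1$.

Replacing $w$ by $\sqrt2(w,\Lambda)$ and $z$ by $(z,-b/\Lambda)/\sqrt2$ gives antisymmetric vectors $z_{yy'}$. The bags $\{-z_{yy'}:y'\ne y\}$ form a reformulation of norm $2\Lambda$.

### 8.2 Scope of our lower bounds

The kernel may depend on the task and on the sample size, but not on the target or the sample. We prove no lower bound on the classification error of Multi-class SVM. Theorem 10 concerns the hinge loss that OP 1 minimizes, rather than the clipped margin loss in the risk bound of [20]. We also do not determine $\ln\Gamma$ up to a constant factor for $k\ge\Lambda^{1/2-o(1)}$.

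## 9 Conclusion

In this paper, we measured what the multiple-instance reformulation gains when its bags are chosen freely. On separable tasks, it gains nothing for two classes. For large $\Lambda$ and $3\le k\le\Lambda^{1/2-\varepsilon}$, it can reduce the norm from $\exp(\Theta(k\ln k\ln^2\Lambda))$ to $\Lambda$, and this is optimal. With slight noise and fixed $k\ge3$, it can reduce the sample size needed for small hinge risk from $\exp(\Lambda^{1+o(1)})$ to $O(\Lambda^2)$.

A remaining question is whether a comparable gap holds for classification error.

## References

[1] S. Andrews, I. Tsochantaridis, and T. Hofmann. Support vector machines for multiple-instance learning. In *Advances in Neural Information Processing Systems 15*, 2003.

[2] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 50(2), 1995.

[3] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. In *ICML*, 2019.

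[4] M. Bun and M. Juvekar. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634, 2026.

[5] M. Bun, N. S. Mande, and J. Thaler. Sign-rank can increase under intersection. *ACM Transactions on Computation Theory*, 13(4), 2021.

[6] B. Chornomaz, S. Moran, and T. Waknine. On reductions and representations of learning problems in Euclidean spaces. In *STOC*, 2025. arXiv:2411.10784.

[7] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *Journal of Machine Learning Research*, 2, 2001.

[8] A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

[9] A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. In *Advances in Neural Information Processing Systems 25*, 2012.

[10] I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

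[11] T. Gärtner, P. A. Flach, A. Kowalczyk, and A. J. Smola. Multi-instance kernels. In *ICML*, 2002.

[12] P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

[13] A. R. Klivans and R. A. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 74(1), 2008.

[14] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

[15] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research*, 13, 2012.

[16] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[17] A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42(6), 2013.

[18] A. A. Sherstov. Breaking the Minsky–Papert barrier for constant-depth circuits. *SIAM Journal on Computing*, 47(5), 2018.

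[19] T. J. Stieltjes. Recherches sur les fractions continues. *Annales de la Faculté des Sciences de Toulouse*, 8, 1894.

[20] D. Suehiro. An application of multiple-instance learning to estimate generalization risk. Preprint, 2019.

[21] D. Suehiro and E. Takimoto. Simplified and unified analysis of various learning problems by reduction to multiple-instance learning. In *UAI*, 2022. arXiv:1911.05999.
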